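\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\tri}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title{Prefix-Coded Quantization in the Plane with Maximum and Average Length Criteria: The High-Resolution Squared Error of Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source in the plane is quantized and its index is sent with a $D$-ary prefix code, under constraints on both the maximum and the average codeword length. For binary codes with integer lengths, the least mean squared error is determined to leading order as the rate grows. The result holds for every source density with finite differential entropy and a finite moment of order greater than two. The optimal lengths are found by merging the small values of the density and rounding, and the error is attained asymptotically by patches of regular hexagons of varying size. A convex combination of maximum and average length, and real-valued lengths, are treated as well. The hexagonal formula for integer lengths fails for every $D\geq4$: for the uniform source on a square and any non-integer average length, tilings with two kinds of cells have a strictly smaller leading constant. The case $D=3$ is left open.
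\end{abstract}

\section{Introduction}

A variable-length code is commonly judged by its average codeword length, while delay and table size depend on its longest codeword. For lossless coding of a finite source, Charalambous, Charalambous and Rezaei \cite{CCR} minimized a convex combination of the two over real-valued lengths. Their solution merges the smallest source probabilities into one common weight.

For long lossless blocks this trade-off disappears from the rate per symbol. One flag digit selects between a fixed-length code and a Huffman code, and rounding lengths to integers also costs at most one digit. Quantization in a fixed dimension is different. There a bounded change in rate multiplies the distortion by a constant, and that constant is what high-resolution theory seeks to determine \cite{GN}. Both the length limit and the integrality of the lengths therefore act at leading order.

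The objective here is to find this constant for actual prefix codes in two dimensions, the first dimension in which the shape of the cells has to be optimized.

\subsection{Problem Formulation and Discussion of Results}

Let $X$ be a random vector in $\R^2$ with density $f$, and let $S\tri\{f>0\}$. It is assumed throughout that
\begin{equation}\label{assume}
\E|X|^{2+\delta}<\infty\ \text{ for some }\delta>0,\qquad \int_S f|\log f|<\infty .
\end{equation}
By H\"older's inequality $\int f^\beta<\infty$ for some $\beta<1/2$, and hence
\begin{equation}\label{integrable}
\int_S\big(f+\sqrt f\big)\big(1+|\log f|\big)<\infty .
\end{equation}
The code alphabet has $D\geq2$ letters, $\log\tri\log_D$, and $|A|$ is the area of a set $A$. Lengths are taken from $\Lambda$, where $\Lambda=\Z$ for prefix codes and $\Lambda=\R$ for their real-valued relaxation.

A \emph{quantizer} $q$ consists of finitely or countably many points $y_i\in\R^2$, lengths $l_i\in\Lambda$ with $\sum_iD^{-l_i}\leq1$, and a measurable encoder $x\mapsto i(x)$. No restriction is placed on the shape of its cells. Write $l(x)\tri l_{i(x)}$ and $\DD(q)\tri\E|X-y_{i(X)}|^2$.

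\begin{problem}\label{P1}
Given $L\in\Lambda\cup\{\infty\}$ and $R\leq L$, find
\[
\DD(L,R)\tri\inf\Big\{\DD(q):\ \sup_il_i\leq L,\ \ \E\,l(X)\leq R\Big\}.
\]
\end{problem}

\begin{problem}\label{P2}
Given $\alpha\in[0,1]$ and $R$, and with $0\cdot\infty=0$, find
\[
\DD_\alpha(R)\tri\inf\Big\{\DD(q):\ \alpha\sup_il_i+(1-\alpha)\,\E\,l(X)\leq R\Big\}.
\]
\end{problem}

Both problems are studied as the rate tends to infinity. Let
\[
c\tri\frac{5}{18\sqrt3}=0.160375\ldots
\]
be the second moment of a regular hexagon of unit area. A \emph{profile} is a measurable function $\ell:S\to\Lambda$ with $\E|\ell(X)|<\infty$. For $M\in\Lambda\cup\{\infty\}$ and real $r\leq M$, define
\[
B(\ell)\tri\int_S\sqrt{fD^{-\ell}},\qquad
\BB(M,r)\tri\inf\{B(\ell):\ \ell\leq M,\ \E\,\ell(X)\leq r\}.
\]
To interpret these quantities, consider a patchwork of honeycombs with $D^np(x)$ cells per unit area and lengths $n+\ell(x)$. To leading order its Kraft sum is $\int pD^{-\ell}\leq1$ and its distortion is $cD^{-n}\int f/p$. By the Cauchy--Schwarz inequality, the best choice of $p$ gives $cD^{-n}B(\ell)^2$. The question is thus whether
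\begin{equation}\label{formula}
\lim_{n\to\infty,\ n\in\Lambda}D^n\,\DD(n+M,\,n+r)=c\,\BB(M,r)^2 .
\end{equation}

The main result, Theorem~\ref{T1}, is that \eqref{formula} holds for binary prefix codes, for every source satisfying \eqref{assume} and all $M$ and $r$. Lemma~\ref{L1} evaluates the right side by a merging rule, and Theorem~\ref{T2} gives the corresponding solution of Problem~\ref{P2}.

The difficulty specific to integer lengths arises where the optimal profile steps from one integer to the next. There two cell sizes, with area ratio $\sqrt D$, are equally good, and large and small cells might interlock to beat both honeycombs. Theorem~\ref{T3} shows that this does happen for every $D\geq4$, so that \eqref{formula} is then false for the uniform source. The real-valued problem is the same for all $D$ and cannot detect this distinction.

\subsection{Relations to Literature}

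High-resolution limits were found by Zador \cite{Zador} for two rate measures, the logarithm of the codebook size and the output entropy. Complete proofs are in \cite{GL} and \cite{GLL}, respectively. The two measures are combined in \cite{GLG}, and R\'enyi entropy is treated for scalar sources in \cite{KL}. These results do not determine the leading constant for variable-length codes with integer lengths.

For fixed rate in the plane the constant is $c$, by a theorem of Fejes T\'oth \cite{FT}. Gersho's conjecture \cite{Gersho} predicts the same value under an entropy constraint, where the converse in \cite{KV} gives the smaller constant $1/(2\pi)$ of the disc. Bourne, Peletier and Theil \cite{BPT} and Bourne and Cristoferi \cite{BC} established the hexagonal constant for R\'enyi entropies of order $1/2$ and of order at most $0.583$.

Several ideas used below come from earlier work. The Lagrangian encoding rule is that of \cite{CLG}. Lemma~\ref{L2} follows the scheme of \cite{FT,Gruber}, which combines a moment inequality for polygons with Euler's formula, and the idea of \cite{BPT,BC} of first bounding the cell sizes in a minimizer. Reduction of a general density to uniform ones is standard \cite{GL,GLL,BJM}. The competition between two cell sizes has an analogue in disc packing, where discs of similar radii cannot beat the hexagonal packing \cite{Blind}. The tilings in Theorem~\ref{T3} are adapted from the packings by two sizes of discs listed in \cite{Kennedy}.

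Section~\ref{S2} derives the merging rule and states the direct part. Section~\ref{S3} proves the geometric inequality, the coding theorems and the counterexamples. Examples and open questions follow in Sections~\ref{S4} and~\ref{S5}, and two approximation arguments are placed in the Appendix.

\section{Optimal Profiles and Merging Rule}\label{S2}

The first lemma identifies the minimizing profile, together with a weight $g$ that certifies its optimality.

\begin{lemma}\label{L1}
Let $M\in\Lambda\cup\{\infty\}$ and $r\leq M$. There are $\tau\in(0,\infty]$ and a profile $\ell^\dagger$ with $\E\,\ell^\dagger(X)=r$ of the form
\begin{equation}\label{merge}
\ell^\dagger=\min\{M,k\},\qquad
\begin{cases}
k=\log(\tau/f),&\Lambda=\R,\\
k\in\Z\cap[\log(\tau/f)-1,\ \log(\tau/f)],&\Lambda=\Z,
\end{cases}
\end{equation}
where $\tau=\infty$ and $\ell^\dagger\equiv M$ if $r=M$. Define
\[
g\tri\gamma\sqrt{fu},\qquad u\tri\max\{f/\tau,\,u_0\},
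\]
with $(\gamma,u_0)=(\frac12\ln D,\,D^{-M})$ if $\Lambda=\R$ and $(\gamma,u_0)=(\sqrt D-1,\,D^{-M-1})$ if $\Lambda=\Z$. Then:
\begin{enumerate}
\item For each $x\in S$, $\ell^\dagger(x)$ minimizes $\sqrt{f(x)D^{-j}}+g(x)j$ over $j\in\Lambda$.
\item Every profile with $\ell\leq M$ and $\E\,\ell(X)\leq r$ satisfies $\int_Sg\,(\ell-\ell^\dagger)\leq0$.
\item $\BB(M,r)=B(\ell^\dagger)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r<M$. For $\Lambda=\R$, the mean of \eqref{merge} is continuous in $\tau$ and has limits $-\infty$ and $M$, so $\tau$ exists. For $\Lambda=\Z$, the mean of $\min\{M,\lfloor\log(\tau/f)\rfloor\}$ is nondecreasing and right-continuous, with the same limits. Take the least $\tau$ at which it is at least $r$. Its left limit there is the mean of $\min\{M,\lceil\log(\tau/f)\rceil-1\}$. Since $X$ has no atoms, the set where these two profiles differ can be split so that the mean equals $r$.

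For $\Lambda=\R$ one has $D^{-\ell^\dagger}=u$, and 1) follows by differentiation. For $\Lambda=\Z$, the convex sequence in 1) is minimized at $j$ exactly when $D^{-j-1}\leq u\leq D^{-j}$. By \eqref{merge} this holds for $j=\ell^\dagger$.

For 2), put $g_0\tri\gamma/\sqrt\tau$. The function $g-g_0f$ is nonnegative and vanishes where $\ell^\dagger<M$. Thus $(g-g_0f)(\ell-\ell^\dagger)\leq0$ everywhere, while $g_0\int f(\ell-\ell^\dagger)\leq0$.

Finally, 1) and 2) give $B(\ell)-B(\ell^\dagger)\geq\int g(\ell^\dagger-\ell)\geq0$, which is 3).
\end{proof}

As in the lossless rule of \cite{CCR}, all points whose density is below a threshold are merged and receive the maximum length. The other points receive a shifted Shannon length, which is now rounded. The direct part of \eqref{formula} holds for every alphabet.

\begin{proposition}\label{direct}
Let $D\geq2$ and $\Lambda\in\{\Z,\R\}$. Every profile with $\ell\leq M$ and $\E\,\ell(X)\leq r$ satisfies
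\[
\limsup_{n\to\infty,\ n\in\Lambda}D^n\,\DD(n+M,n+r)\leq c\,B(\ell)^2 .
\]
\end{proposition}

\begin{proof}
The construction is in Appendix~\ref{A1}.
\end{proof}

\section{Optimal Quantizers and Codeword Lengths}\label{S3}

The converse rests on an inequality for a single square. In it, $w_i$ is a rescaled Kraft term, so binary integer lengths correspond to weights in a geometric progression of ratio two.

The following result of Fejes T\'oth \cite{FT} is used (see also \cite[Lemma 2.3]{BC}). For every convex polygon $P$ with $k$ sides and every $y\in\R^2$,
\begin{equation}\label{moment}
\int_P|x-y|^2dx\geq c_k|P|^2,\qquad
c_k\tri\frac1{2k}\Big(\frac13\tan\frac\pi k+\cot\frac\pi k\Big).
\end{equation}
Here $c_6=c$, and $c_k\geq1/(2\pi)$ by comparison with a disc.

\begin{lemma}\label{L2}
Let $W=\{\theta2^j:j\in\Lambda\}$ for some $\theta>0$, and let $e_W\tri\min_{w\in W}(2\sqrt w-\ln w)$. For a countable family $(y_i,w_i)\in\R^2\times W$ with $\sum_iw_i<\infty$, put
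\[
\varphi(x)\tri\min\Big\{5,\ \inf_i\big(|x-y_i|^2-\ln w_i\big)\Big\}.
\]
Then every square $Q$ satisfies
\begin{equation}\label{honey}
c\int_Q\varphi+\sum_iw_i\geq c\,e_W|Q| .
\end{equation}
\end{lemma}

\begin{proof}
The function $2\sqrt w-\ln w$ decreases up to $w=1$ and then increases. It is less than $2.035$ at $0.7$ and at $1.4$. Since $W$ meets $[0.7,1.4]$, it follows that $e_W<2.035$.

By monotone convergence the family may be taken finite. Repeating it periodically, with period cell $Q$, can only lower $\varphi$. A multiple of a period is again a period. It therefore suffices to prove \eqref{honey} for finite families on a square torus $T$ of side at least $2$. These are identified with periodic families in the plane, and the left side of \eqref{honey} is called their energy.

\emph{Step 1: a minimizer.} Pairs with $w_i\leq e^{-5}$ can be deleted without changing $\varphi$. Also $\varphi\geq\min\{5,-\ln\sum_iw_i\}$, so $\sum_iw_i$ is bounded along a minimizing sequence. The number of pairs is then bounded, and compactness gives a family of least energy. Fix such a family.

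Let $C_i\subset T$ be the set where the $i$th term equals $\varphi$ and is less than $5$, and put $m_i\tri c|C_i|$. The points $y_i$ are distinct and every $m_i$ is positive, since otherwise a pair could be deleted.

Halving $w_i$ saves $w_i/2$, and raises $\varphi$ by at most $\ln2$ on $C_i$ and nowhere else. Moreover, $C_i$ lies in a disc of squared radius $5+\ln w_i$. Hence
\begin{equation}\label{sizes}
0.72\,w_i\leq\frac{w_i}{2\ln2}\leq m_i\leq\pi c\,(5+\ln w_i).
\end{equation}
In particular $w_i\leq0.7(5+\ln w_i)$, which gives $e^{-5}<w_i<5$.

\emph{Step 2: the truncation is inactive.} Suppose that $\varphi(z)=5$, and let $t=|x-z|\leq1$. If $y_i$ is at distance $d$ from $z$, then
\[
|x-y_i|^2-\ln w_i\geq t^2+(d^2-2dt-\ln w_i)\geq t^2+5-5.2t .
\]
For $d\leq2.6$ the last step uses $d^2-\ln w_i\geq5$. For $d>2.6$ it uses monotonicity in $d$ and $2.6^2-\ln5>5$. Thus $\varphi(x)\geq t^2+5-5.2t$.

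Since $\ln2<0.7$, there is $w\in W$ with $h\tri5+\ln w\in[2.7,3.4]$. Adding the pair $(z,w)$ lowers $\varphi(x)$ by at least $(h-5.2t)^+$. This function is supported on a disc of radius less than $1$, which embeds in $T$. The saving is therefore at least
\[
\frac{c\pi h^3}{3\cdot5.2^2}>0.006\,h^3 .
\]
The cost is $w=e^{h-5}<0.0052\,h^3$; because $h-3\ln h$ is convex, this need only be checked at $2.7$ and $3.4$. Minimality is contradicted, so $\varphi<5$ everywhere.

The difference of two terms $|x-y_i|^2-\ln w_i$ is affine in $x$. Consequently the cells of the periodic family tile the plane by bounded convex polygons. Let $k_i$ be the number of sides of the $i$th one. The corners meeting at a point either sum to $2\pi$ and number at least three, or sum to $\pi$ and number at least two. So the mean corner angle is at most $2\pi/3$. Over one period this reads $\sum_i(k_i-2)\pi\leq\frac{2\pi}3\sum_ik_i$, that is,
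\begin{equation}\label{euler}
\sum_i(6-k_i)\geq0 .
\end{equation}

\emph{Step 3: an inequality for each cell.} Put $\beta_k\tri c/c_k$. By \eqref{moment}, the energy minus $c\,e_W|T|$ is at least $\sum_iE_i$, where
\[
E_i\tri m_i^2/\beta_{k_i}-m_i(e_W+\ln w_i)+w_i .
\]
In view of \eqref{euler}, it remains to show that
\begin{equation}\label{cell}
E_i\geq0.006\,(6-k_i).
\end{equation}
The index $i$ is now dropped. One has $\beta_3=5/6$, $\beta_4<0.963$, $\beta_5<0.991$, $\beta_6=1$, $\beta_7<1.004$, and $\beta_k\leq2\pi c<1.008$ for all $k$. Therefore
\[
1-\beta_k\geq0.009(6-k)\quad(k\leq6),\qquad
\beta_k-1\leq\min\{0.004(k-6),\,0.008\}\quad(k\geq7).
\]

Suppose first that $t\tri-\ln w\geq e_W$. By \eqref{sizes}, $E\geq e^{-t}\big(1+0.72(t-e_W)\big)$. This bound decreases in $t$, and $t<5$. Hence $E>e^{-5}(1+0.72\cdot2.965)>0.018$, and \eqref{cell} holds.

Otherwise put $v\tri(e_W+\ln w)/2>0$. The definition of $e_W$ gives $w\geq v^2$, and also $w\geq e^{2v-2.035}$. Minimizing over $m$ gives
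\[
E\geq(w-v^2)+(1-\beta_k)v^2 .
\]
This proves \eqref{cell} when $k\leq6$ and $v^2\geq2/3$, and when $k\geq7$ and $v^2\leq3/2$. Two cases remain.

If $k\leq6$ and $v^2<2/3$, then
\[
E-0.006(6-k)\geq e^{2v-2.035}-v^2-0.027\,(2/3-v^2).
\]
The right side is positive at $v=0$ and at $v=\sqrt{2/3}$, where the exponential exceeds $0.668$. Its derivative is convex, positive at the first point and negative at the second. It thus increases and then decreases, and is positive throughout.

If $k\geq7$ and $v^2>3/2$, then
\[
E-0.006(6-k)\geq e^{2v-2.035}-v^2-0.008\,(v^2-3/2).
\]
The right side is positive at $v=\sqrt{3/2}$, where the exponential exceeds $1.51$. It increases from there on, because $e^{2v-2.035}\geq2v-1.035>1.008v$. This proves \eqref{cell}.
\end{proof}

\subsection{Coding Theorem for Limited-Length Codes}

Applying Lemma~\ref{L2} on small squares turns a certificate for a profile into a converse for all quantizers.

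\begin{proposition}\label{converse}
Let $D=2$, and let $g>0$ on $S$ satisfy
\begin{equation}\label{gint}
\int_Sg\,(1+|\log f|+|\log g|)<\infty .
\end{equation}
Let $\ell^\dagger$ be a profile such that $\ell^\dagger(x)$ minimizes $\sqrt{f(x)2^{-j}}+g(x)j$ over $j\in\Lambda$ for each $x\in S$. Let $n\to\infty$ along a sequence in $\Lambda$, and let $q_n$ be quantizers whose length functions $l^{(n)}$ satisfy $\int_Sg\,(l^{(n)}-n-\ell^\dagger)\leq0$. Then
\[
\liminf_n2^n\,\DD(q_n)\geq c\,B(\ell^\dagger)^2 .
\]
\end{proposition}

\begin{proof}
The argument is in Appendix~\ref{A2}.
\end{proof}

\begin{theorem}\label{T1}
Assume \eqref{assume}, and let either $\Lambda=\Z$ and $D=2$, or $\Lambda=\R$. For all $M\in\Lambda\cup\{\infty\}$ and real $r\leq M$,
\[
\lim_{n\to\infty,\ n\in\Lambda}D^n\,\DD(n+M,n+r)
=\frac5{18\sqrt3}\Big(\int_S\sqrt{fD^{-\ell^\dagger}}\Big)^2,
\]
where $\ell^\dagger$ is the merged profile \eqref{merge}.
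\end{theorem}

\begin{proof}
Proposition~\ref{direct} gives the upper bound. For the lower bound take $D=2$, which for $\Lambda=\R$ is only a change of units. The weight $g$ of Lemma~\ref{L1} is a multiple of $f$, a multiple of $\sqrt f$, or the maximum of two such functions. Hence \eqref{gint} follows from \eqref{integrable}. If $q_n$ is feasible, then $l^{(n)}-n$ is a profile bounded above by $M$, with mean at most $r$. Parts 1) and 2) of Lemma~\ref{L1} then supply the remaining hypotheses of Proposition~\ref{converse}.
\end{proof}

\subsection{Maximum and Average Length Pay-Off}

\begin{theorem}\label{T2}
Consider Problem~\ref{P2} under assumption \eqref{assume}.
\begin{enumerate}
\item Let $\Lambda=\Z$, $D=2$, $\alpha\in(0,1)$ and $r\in\R$. With $r_M\tri\min\{M,(r-\alpha M)/(1-\alpha)\}$,
\[
\lim_{n\to\infty,\ n\in\Z}2^n\,\DD_\alpha(n+r)=c\min_{M\in\Z,\ M\geq\lfloor r\rfloor}\BB(M,r_M)^2 .
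\]
\item Let $\Lambda=\R$ and $\alpha\in[0,1]$. Define the merged density
\[
w_\alpha\tri\max\big\{(1-\alpha)f,\ \eta\sqrt f\big\},
\]
where $\eta\geq0$ is chosen so that $\int w_\alpha=1$, and $\eta=0$ if $\alpha=0$. Then
\[
\lim_{R\to\infty}D^R\,\DD_\alpha(R)=c\,D^{H_\alpha},\qquad
H_\alpha\tri\int_Sw_\alpha\log\frac f{w_\alpha^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) Classifying quantizers by their maximum length gives
\[
\DD_\alpha(n+r)=\inf_{M\geq\lfloor r\rfloor}\DD(n+M,n+r_M).
\]
For $M\geq M_0>r$ each term is at least $\DD(\infty,n+r_{M_0})$. Shifting profiles shows that $\BB(\infty,t-1)=\sqrt2\,\BB(\infty,t)>0$, so $\BB(\infty,r_{M_0})\to\infty$ as $M_0\to\infty$. By Theorem~\ref{T1}, a fixed finite set of values of $M$ therefore determines the infimum for all large $n$. The same theorem applies to each of them.

2) Take $D=2$, $\ell^\dagger\tri\log(f/w_\alpha^2)$ and $M\tri-2\log\eta$. Then $B(\ell^\dagger)=1$ and $\ell^\dagger\leq M$. The function $w_\alpha-(1-\alpha)f$ is nonnegative, has integral $\alpha$, and vanishes where $\ell^\dagger<M$. Hence
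\[
H_\alpha=\alpha M+(1-\alpha)\,\E\,\ell^\dagger(X),
\]
and Proposition~\ref{direct} with $n=R-H_\alpha$ gives the upper bound. Conversely, every feasible quantizer satisfies
\[
\int w_\alpha l\leq\alpha\sup_il_i+(1-\alpha)\,\E\,l(X)\leq n+\int w_\alpha\ell^\dagger .
\]
Proposition~\ref{converse} applies with $g=\frac12(\ln2)\,w_\alpha$ and gives the lower bound.
\end{proof}

\begin{remark}
For integer lengths, the cases $\alpha=0$ and $\alpha=1$ are contained in Theorem~\ref{T1}. For real lengths and $\alpha=0$, the least average length is the output entropy. As a by-product, part 2) thus gives the value $c$ predicted in \cite{Gersho} for entropy-constrained quantization in the plane.
\end{remark}

\subsection{Generalizations: Larger Code Alphabets}

Let $X$ be uniform on the unit square, $\Lambda=\Z$, $0<r<1$ and $M\geq1$. Lemma~\ref{L1} applies with $\tau=D$, and $\ell^\dagger$ takes the values $0$ and $1$. Hence
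\begin{equation}\label{uniform}
\BB(M,r)=1-r+rs,\qquad s\tri D^{-1/2}.
\end{equation}

\begin{theorem}\label{T3}
Let $X$ be uniform on the unit square and $\Lambda=\Z$. For every $D\geq4$, $0<r<1$ and $M\geq1$,
\[
\limsup_{n\to\infty}D^n\,\DD(n+M,n+r)<c\,\BB(M,r)^2 .
\]
\end{theorem}

\begin{proof}
Consider a periodic tiling that has, for each large cell of area $A_1$, $N$ small cells of total area $A_2$. Let $I$ be the sum of the second moments of these $N+1$ cells about their centroids. Suppose that
\begin{equation}\label{test}
\Gamma\tri\frac{(1+Ns^2)\,I}{(A_1+sA_2)^2}<c .
\end{equation}
Give length $n$ to the large cells and $n+1$ to the small ones. Lay the tiling over a rectangle of area $a$, scaled so that its Kraft sum is $z+o(1)$. Its distortion is then $D^{-n}\big(c(ab)^2/z+o(1)\big)$, where
\[
b^2\tri\frac{(1+Ns^2)\,I}{c\,(A_1+A_2)^2}.
\]
With $\omega\tri A_2/(A_1+A_2)$, condition \eqref{test} says that $b<1-\omega+s\omega$. The same distortion formula holds for a honeycomb of length $n$ with $b=1$, and for a honeycomb of length $n+1$ with $b=s$.

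Put $t=\min\{r,1-r\}$. Cut the square into strips of areas $t$, $1-r-t(1-\omega)$ and $r-t\omega$, and use these three patterns in that order. Divide the Kraft sum among the strips in proportion to their values of $ab$. The average length is $n+r+o(1)$, and $D^n$ times the distortion tends to
\[
c\,\big(1-r+rs-t(1-\omega+s\omega-b)\big)^2<c\,\BB(M,r)^2 .
\]
Since the inequality is strict, $r$ and the Kraft sum can be reduced slightly to absorb the $o(1)$ terms. It remains to find a tiling satisfying \eqref{test} for each $D\geq4$.

Tilings I--III start from a rectangle cut into four pieces: the two listed below, and their images under the half-turn about its center. The rectangle is then reflected repeatedly in its sides.
\begin{itemize}
\item[I.] The rectangle is $[0,27]\times[0,35]$. The small piece is $(0,0)$, $(21,0)$, $(12,11)$, $(0,6)$. The large piece is $(0,6)$, $(12,11)$, $(15,24)$, $(6,35)$, $(0,35)$.
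\item[II.] The rectangle is $[0,26]\times[0,33]$. The small piece is $(0,0)$, $(19,0)$, $(11,10)$, $(0,5)$. The large piece is $(0,5)$, $(11,10)$, $(15,23)$, $(7,33)$, $(0,33)$.
\item[III.] The rectangle is $[0,16]\times[0,43]$. The small piece is $(16,7)$, $(16,27)$, $(10,27)$, $(6,16)$. The large piece is $(0,0)$, $(16,0)$, $(16,7)$, $(6,16)$, $(0,16)$.
\end{itemize}
In I and II, the small piece and its reflection in the horizontal axis form a pentagon, while the large piece and its reflection in the vertical axis form a heptagon. In III, the small piece and its reflection in the right side of the rectangle form a pentagon, while the four copies of the large piece at the origin form an octagon. The other cells are the images of these under the symmetries of the construction.

Tilings IV--VI start from a regular tiling. Every corner is cut off at a fixed distance along its two edges, and the corners at each vertex are united into a small cell.
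\begin{itemize}
\item[IV.] Squares of side $10$, cut at distance $3$.
\item[V.] Squares of side $4$, cut at distance $1$.
\item[VI.] Regular hexagons of side $10$, cut at distance $3$.
\end{itemize}

Table~\ref{tab} lists the areas and moments, which are integrals of polynomials over these polygons. For example, in the tightest case, tiling I, the heptagon and the pentagon give
\[
I=\Big(193478-\frac{9050^2}{642}\Big)+\Big(41287-\frac{2829^2}{303}\Big)<80778 .
\]
Every listed value of $\Gamma$ is below $c=0.160375\ldots$. The function $\sqrt c\,(A_1+sA_2)-\sqrt{I(1+Ns^2)}$ is concave in $s$, so \eqref{test} holds throughout each listed range. These ranges cover all integers $D\geq4$.
\end{proof}

\begin{table}[ht]
\centering
\caption{Data for Theorem~\ref{T3}. The entries for $I$ and $\Gamma$ are upper bounds.}\label{tab}
\begin{tabular}{cccccccc}
\hline
Tiling & Range of $D$ & $N$ & $A_1$ & $A_2$ & $I$ & $\Gamma$ at left end & $\Gamma$ at right end\\
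\hline
I & $[4,5]$ & 1 & 642 & 303 & 80778 & 0.16037 & 0.16035\\
II & $[6,7]$ & 1 & 613 & 245 & 69823 & 0.16023 & 0.16028\\
III & $[8,13]$ & 2 & 844 & 532 & 136619 & 0.16032 & 0.16034\\
IV & $[14,36]$ & 1 & 82 & 18 & 1127 & 0.16023 & 0.16032\\
V & $[36,100]$ & 1 & 14 & 2 & 32 & 0.16009 & 0.16029\\
VI & $[100,\infty]$ & 2 & $136.5\sqrt3$ & $13.5\sqrt3$ & $5170\sqrt3$ & 0.16022 & 0.16021\\
\hline
\end{tabular}
\end{table}

\section{Illustrative Examples}\label{S4}

Binary codes are used in this section.

\subsection{Uniform Source}

For the uniform source on the unit square and $R=n+r$, Theorem~\ref{T1} and \eqref{uniform} give
\[
\DD(\infty,n+r)\sim c\,2^{-n}\big(1-r+r/\sqrt2\big)^2 .
\]
Real-valued lengths give $c\,2^{-n}2^{-r}$. Equal hexagons followed by a Huffman code give $c\,2^{-n}(1-r/2)$, by the Kraft equality. At $r=1/2$ the three factors are $0.7286$, $0.7071$ and $0.75$, respectively. Adapting the cell sizes to the code thus removes about half of the loss due to integer lengths, and no quantizer removes more in the limit.

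\subsection{Gaussian Source}

Let $f(x)=(2\pi)^{-1}e^{-|x|^2/2}$, and take $\tau=1/(2\pi)$ and an integer $M\geq0$. Then
\[
\ell^\dagger(x)=\min\big\{M,\ \lfloor|x|^2/(2\ln2)\rfloor\big\},\qquad
\E\,\ell^\dagger(X)=1-2^{-M}.
\]
Summing over the rings on which $\ell^\dagger$ is constant gives
\[
\lim_{n\to\infty}2^n\,\DD\big(n+M,\ n+1-2^{-M}\big)=8\pi c\,(\sqrt2-1)^2\big(\sqrt2+2^{-M}\big)^2 .
\]
In the construction, the cell area is proportional to $(f2^{\ell^\dagger})^{-1/2}$. It grows by a factor $\sqrt2$ across each bounded ring and drops back at the next one.

For real-valued lengths, Theorem~\ref{T2} gives
\[
\lim_{R\to\infty}2^R\,\DD_\alpha(R)=2\pi c\,e^{1-2\alpha}\alpha^{-\alpha}(1-\alpha)^{\alpha-2},\qquad0\leq\alpha\leq\tfrac12 .
\]
For $\alpha\geq1/2$ the whole plane is merged, and the limit is the fixed-rate value $8\pi c$.

\section{Conclusion and Future Directions}\label{S5}

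For planar sources satisfying \eqref{assume}, the high-resolution trade-off among squared error, maximum length and average length has been determined for binary prefix codes. It is given by a merging rule together with the hexagonal constant. For every alphabet of four or more letters the same formula is an upper bound that is not always attained.

Whether \eqref{formula} holds for ternary codes is not settled here. Inequality \eqref{cell} requires a small pentagon to lose at least as much as a large heptagon gains. This needs $D\leq(1-\beta_5)/(\beta_7-1)\approx2.5$, so a proof for $D=3$ would have to use how neighboring cells fit together. The exact constants for $D\geq4$ and for higher dimensions also remain open.

\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{direct}}\label{A1}

The tails are handled by a version of Pierce's lemma \cite{Pierce,GL}: for every $N\geq1$ there is a set $Z_N$ of at most $CN$ points, with $C=C(\delta)$, such that
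\begin{equation}\label{pierce}
\operatorname{dist}(x,Z_N)^2\leq(1+|x|)^{2+\delta}/N\qquad\text{for all }x .
\end{equation}
To construct it, take each integer $k\geq0$ with $2^{k\delta}\leq N$, and cover the disc of radius $2^{k+1}$ by a square grid of mesh $2^{k(1+\delta/2)}/\sqrt N$. This grid has $O(N2^{-k\delta})$ points and gives \eqref{pierce} for $2^k\leq1+|x|<2^{k+1}$. The origin serves all remaining $x$.

Assume $B(\ell)<\infty$. If $M=\infty$, truncate $\ell$ from above at a large level in $\Lambda$, again called $M$. Then lower $\ell$ by one on a set of small positive probability. By \eqref{integrable} and dominated convergence, these steps increase $B(\ell)$ arbitrarily little. It may thus be assumed that $M<\infty$ and $\E\,\ell(X)<r$.

Write $B=B(\ell)$, fix $b>B$, and put
\[
p\tri\sqrt{fD^\ell}/b,\qquad\zeta\tri D^M(1-B/b)/2 .
\]
Then $\int_SpD^{-\ell}=B/b$ and $\int_Sf/p=bB$. Let $0<\varepsilon<1$ satisfy $2\varepsilon<r-\E\,\ell(X)$. By inner regularity there are finitely many disjoint compact sets $A_j\subset S$, and constants $p_j>0$ and $\ell_j\in\Lambda$, such that
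\[
p_j\leq p\leq(1+\varepsilon)p_j,\qquad\ell\leq\ell_j\leq\min\{\ell+\varepsilon,M\}\qquad\text{on }A_j,
\]
and such that their union $A$ satisfies
\[
\int_{S\setminus A}f\,\big(M-\ell+(1+|x|)^{2+\delta}\big)<\varepsilon .
\]

Encode $A_j$ by a honeycomb of cell area $D^{-n}/p_j$, with codewords of length $n+\ell_j$. Since $A_j$ is compact, $D^n(p_j|A_j|+o(1))$ cells meet it. Encode the complement of $A$ by $Z_N$, with $N=\zeta D^n/C$ and codewords of length $n+M$.

For large $n$ the Kraft sum is at most $B/b+\zeta D^{-M}+o(1)<1$. The maximum length is $n+M$, and the average length is at most $n+\E\,\ell(X)+2\varepsilon<n+r$.

On $A_j$, the squared error multiplied by $D^n$ is a fixed bounded periodic function of $D^{n/2}x$ with mean $c/p_j$. Its integral against $f$ over $A_j$ therefore tends to $(c/p_j)\int_{A_j}f$. Together with \eqref{pierce}, this gives
\[
\limsup_nD^n\,\DD(n+M,n+r)\leq(1+\varepsilon)\,c\,bB+C\varepsilon/\zeta .
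\]
Let $\varepsilon\to0$ and then $b\to B$. \hfill$\square$

\subsection{Proof of Proposition~\ref{converse}}\label{A2}

For $a,b>0$ define the continuous function
\[
G(a,b)\tri\min_{j\in\Lambda}\big\{\sqrt{a2^{-j}}+bj\big\}.
\]
Minimality of $\ell^\dagger$ places $\sqrt{f2^{-\ell^\dagger}}$ between two positive constant multiples of $g$. By \eqref{gint}, $B\tri B(\ell^\dagger)$ is therefore finite, and $g\ell^\dagger$ and $G(f,g)$ are integrable, with $\int_SG(f,g)=B+\int_Sg\ell^\dagger$.

Let $(y_i,l_i)$ be the points and lengths of $q_n$, and put $\lambda\tri1/(2cB)$. For $\rho>0$ define
\[
\psi_{n,\rho}(x)\tri\inf_i\big\{\rho2^n|x-y_i|^2+l_i-n\big\},
\]
which is nondecreasing in $\rho$. Let $\psi_n(x)$ be its value at $\rho=\rho(x)\tri\lambda f(x)/g(x)$. By the hypothesis on $q_n$,
\[
\int_Sg\psi_n\leq\lambda2^n\,\DD(q_n)+\int_Sg\ell^\dagger .
\]
It is thus enough to prove
\begin{equation}\label{goal}
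\liminf_n\int_Sg\psi_n\geq\int_SG(f,g)-B/2,
\end{equation}
for then $\liminf_n2^n\DD(q_n)\geq B/(2\lambda)=cB^2$.

Pass to a subsequence along which the lower limit in \eqref{goal} is a limit and the measures $\kappa_n\tri\sum_i2^{-l_i}\delta_{y_i}$ converge vaguely to a measure $\kappa$. By the Kraft inequality, $\kappa(\R^2)\leq1$.

\emph{Step 1: one square.} Fix a closed square $Q$ and $a,b>0$, and put
\[
\rho=\frac{\lambda a}b,\qquad\theta=\frac{a(\ln2)^2}{4b^2},\qquad K=\frac{5+\ln\theta}{\ln2}.
\]
Since $l_i\geq0$, the function $\min\{K,\psi_{n,\rho}\}$ on $Q$ depends only on the points $y_i$ in the neighborhood $Q_n$ of $Q$ of radius $\big((K+n)/(\rho2^n)\big)^{1/2}$. Apply Lemma~\ref{L2} to these points, in the coordinates $x\sqrt{\rho2^n\ln2}$ and with weights $w_i=\theta2^{n-l_i}$. In that lemma,
\[
\varphi=(\ln2)\min\{K,\psi_{n,\rho}\}-\ln\theta,\qquad
e_W=\frac{\ln2}b\,G(a,b)-\ln\theta .
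\]
Dividing \eqref{honey} by $c\rho2^n(\ln2)^2/b$, and using $1/(4c\lambda)=B/2$, gives
\begin{equation}\label{square}
b\int_Q\min\{K,\psi_{n,\rho}\}\geq|Q|\,G(a,b)-\frac B2\,\kappa_n(Q_n).
\end{equation}
The radius tends to zero and $Q$ is compact, so $\limsup_n\kappa_n(Q_n)\leq\kappa(Q)$.

\emph{Step 2: a compact set.} Let $A\subset S$ be a compact set on which the restrictions of $f$ and $g$ are continuous. Take a square grid whose lines are $\kappa$-null. For each closed grid square $Q$ meeting $A$, let $a_Q\tri\min_{A\cap Q}f$ and $b_Q\tri\max_{A\cap Q}g$, and let $\rho_Q$ and $K_Q$ be as in Step 1. On $A\cap Q$ one has $\rho(x)\geq\rho_Q$, and hence
\[
g\psi_n\geq gK_Q-b_Q(K_Q-\psi_{n,\rho_Q})^+ .
\]
Integrating, and extending the last term to all of $Q$, gives
\[
\int_{A\cap Q}g\psi_n\geq b_Q\int_Q\min\{K_Q,\psi_{n,\rho_Q}\}-K_Q\Big(b_Q|Q|-\int_{A\cap Q}g\Big).
\]
Sum over $Q$, apply \eqref{square}, and let $n\to\infty$, using $\sum_Q\kappa(Q)\leq1$.

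Now let the mesh tend to zero. The total area of the squares tends to $|A|$, and the $K_Q$ stay bounded. By uniform continuity, the nonnegative terms in parentheses have sum tending to zero, and $\sum_Q|Q|G(a_Q,b_Q)\to\int_AG(f,g)$. Thus
\begin{equation}\label{compact}
\liminf_n\int_Ag\psi_n\geq\int_AG(f,g)-B/2 .
\end{equation}

\emph{Step 3: the remainder.} For constant $\rho$, a Gaussian integral and the Kraft inequality give
\[
\int_{\R^2}2^{-\psi_{n,\rho}}\leq\sum_i\frac{\pi\,2^{n-l_i}}{\rho2^n\ln2}\leq\frac\pi{\rho\ln2}.
\]
Put $k(x)\tri\lfloor\log\rho(x)\rfloor$ and $v\tri2^{k-|k|}$. Summing over the level sets of $k$ yields
\[
\int_Sv\,2^{-\psi_n}\leq\frac\pi{\ln2}\sum_{k\in\Z}2^{-|k|}<14 .
\]
Fix $\varepsilon>0$, and apply the inequality $t\geq-2^{-t}$ to $t=\psi_n+\log\big(g/(\varepsilon v)\big)$. For every $n$ this gives
\[
\int_{S\setminus A}g\psi_n\geq-\int_{S\setminus A}g\,\Big|\log\frac g{\varepsilon v}\Big|-14\varepsilon .
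\]
The integrand on the right is integrable over $S$ by \eqref{gint}. By Lusin's theorem, $A$ can be chosen so that this integrand and $|G(f,g)|$ both have integral less than $\varepsilon$ over $S\setminus A$. With \eqref{compact}, this proves \eqref{goal} up to $16\varepsilon$, and $\varepsilon$ is arbitrary. \hfill$\square$

\end{document}
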